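# Boundedness and Convergence of the Gradient Method with Inner-Penalty and Momentum for Pi-Sigma Networks with Initial Weights of Any Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the sample-by-sample gradient method with inner-penalty, adaptive momentum and harmonic learning rate for pi-sigma networks. Existing convergence theorems either assume a bound along the run or choose the learning rate according to the size of the initial weights. We remove both requirements for saturating activations such as the logistic function. One learning rate gives boundedness and convergence along entire rays of initial weights, apart from a fraction of directions that is polynomially small in the initial learning rate. For analytic activations the weights converge to a single stationary point. The exceptional directions cannot be dispensed with: in every order $N\ge3$ we construct exponentially divergent runs for all small learning rates.

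***Index Terms*—** Pi-sigma neural network, inner-penalty, momentum, boundedness, convergence, large initial weights

## I. INTRODUCTION

The pi-sigma network of Shin and Ghosh [2] applies an activation function to a product of $N$ linear forms of the input. Its training by online gradient methods with a penalty has been studied in, for example, [4,5]. Shao, Xu, Zheng and Liu [3] combined the inner-penalty with an adaptive momentum term, and Mohamed, Xiong, Li, Habtamu and Adam [1] carried this algorithm over to pi-sigma networks.

The main theorem of [1] states that the gradient tends to zero, and that the weights converge if there are finitely many stationary points. It assumes that the outputs of all summing units stay below a constant throughout the run. Its conditions on the learning rate depend on that constant.

The general theory of shuffled gradient methods has since removed some of these restrictions. Li, Milzarek and Qiu [6] obtain convergence of bounded iterates from the Kurdyka–Łojasiewicz inequality, without finiteness of the stationary set. Qiu, Ma and Milzarek [7] include momentum and do not assume bounded iterates. Both papers need globally Lipschitz gradients, which pi-sigma errors lack. Josz and Lai [8] and Josz, Lai and Li [9] need only local regularity, but they first fix a bounded set of initial points and then choose the learning rate. To our knowledge, no earlier result gives one learning rate for typical initial weights of every size when $N\ge3$. The obstacle is that near a hyperplane on which one summing unit vanishes, the gradient can grow like the $(N-1)$-th power of the weights.

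We prove such a result for the algorithm of [1], without modifying it. Let $\rho$ be the size of the weights and $\eta$ the current learning rate. The proof joins two regimes.

- While $\eta\rho^{N}$ is sufficiently large, a typical run jumps over the thin set on which the activation is unsaturated. We show this by excluding small divisors, as in perturbation theory. The momentum term is discontinuous and needs a separate stability estimate.
- Once $\eta\rho^{N-2}$ is small, entering that set does no harm. Here we use a theorem of Aharoni, Duchet and Wajnryb [10] on successive projections.

The two regimes overlap, so together they cover every size.

Section II describes the algorithm and Section III states the results. Section IV contains the proofs, and Section V concludes. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

## II. GRADIENT ALGORITHM WITH INNER-PENALTY AND MOMENTUM TERM

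Let $\{(\xi^j,o^j)\}_{j=1}^J\subset\mathbb R^p\times\mathbb R$ be the training set. We assume $\xi^j\neq0$, which is automatic when one coordinate is a bias input. For $W=(w_1,\dots,w_N)\in\mathbb R^{Np}$ and an activation $g$, put
$$\psi_j(W)=\prod_{i=1}^N(w_i\cdot\xi^j),\qquad g_j(t)=\tfrac12\bigl(o^j-g(t)\bigr)^2 .$$
The error with inner-penalty coefficient $\lambda>0$ is
$$E=\sum_{j=1}^JE_j,\qquad E_j(W)=g_j(\psi_j(W))+\frac\lambda2\sum_{i=1}^N(w_i\cdot\xi^j)^2. \tag{1}$$
We call $w_i$ the $i$-th row of $W$. The gradient with respect to it is
$$\nabla_iE_j(W)=\bigl(b_{ij}(W)+\lambda\,w_i\cdot\xi^j\bigr)\xi^j,\qquad b_{ij}(W)=g_j'(\psi_j)\prod_{l\ne i}(w_l\cdot\xi^j). \tag{2}$$
In particular,
$$b_{ij}(W)\,(w_i\cdot\xi^j)=\psi_j\,g_j'(\psi_j). \tag{3}$$

Step $k=0,1,\dots$ presents sample $j_k$. In each cycle, $(j_{nJ},\dots,j_{nJ+J-1})$ is a permutation of $\{1,\dots,J\}$. We call $(j_k)$ the presentation order. Write $x_k=\xi^{j_k}$, and let $\bar k=J\lfloor k/J\rfloor$ be the start of the current cycle. For $\eta_0,\beta>0$, the learning rate is
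$$\eta_k=\eta_0/\ell_k,\qquad \ell_k=1+\beta\eta_0\lfloor k/J\rfloor . \tag{4}$$
Thus $1/\eta_k$ increases by $\beta$ after each cycle.

Let $u(d)=d/\|d\|$ for $d\ne0$, and $u(0)=0$. Starting from $W^0$ and $\Delta_i^0=0$, the algorithm is
$$w_i^{k+1}=w_i^k+\Delta_i^{k+1},\qquad
\Delta_i^{k+1}=-\eta_k\nabla_iE_{j_k}(W^k)+\mu\,\eta_k^2\,\|\nabla_iE_{j_k}(W^{\bar k})\|\,u(\Delta_i^k), \tag{5}$$
where $\mu\in[0,1]$. The choice $\mu=1$ is the algorithm analysed in [1]. It is called a batch method there, although it updates after every sample. The choice $\mu=0$ removes the momentum.

## III. MAIN RESULTS

Fix $\kappa\in(0,1)$ with $(N-2)\kappa<2$. Put $\Lambda=\lambda\sum_j\|\xi^j\|^2$ and $A=\sum_j\xi^j(\xi^j)^T$. We use three conditions.

**(H1)** $g$ is of class $C^2$, and $g'(t)=O(|t|^{-s})$ as $|t|\to\infty$ for every $s>0$.

**(H2)** At least one of the following holds:

- (a) $\beta>2N\Lambda/\kappa$;
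- (b) the smallest positive eigenvalue $\sigma$ of $A$ has an eigenvector that is orthogonal to none of the inputs.

**(H3)** $g$ is real analytic, or $E$ has finitely many stationary points in each bounded set.

None of these conditions refers to the run or to $W^0$. The logistic function, $\tanh$ and $\operatorname{erf}$ satisfy (H1) and (H3). Alternative (a) can be met for every training set. Alternative (b) allows every $\beta>0$, and it fails only if some input is orthogonal to the whole eigenspace of $\sigma$.

A cone is a set invariant under multiplication by positive numbers. Let $\mathbb P$ be the standard Gaussian measure on $\mathbb R^{Np}$. For a cone, $\mathbb P$ is the fraction of directions that it contains.

**Theorem 1 (boundedness).** Assume (H1) and (H2). There are $\bar\eta,C>0$, depending only on the training set and on $g,N,\lambda,\beta,\kappa$, with the following property. For every $\eta_0\in(0,\bar\eta]$, every $\mu\in[0,1]$ and every presentation order, there is a Borel cone $\mathcal C\subset\mathbb R^{Np}$ with
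$$\mathbb P(\mathcal C)\ge1-C\eta_0^{\kappa}$$
such that every run with $W^0\in\mathcal C$ satisfies
$$\sup_k\|W^k\|\le C\,(1+\|W^0\|). \tag{6}$$
If $N\le2$, one can take $\mathcal C=\mathbb R^{Np}$. If $\mu=0$, then for almost every $W$ the bound (6) also holds for $W^0=RW$ with all sufficiently large $R$.

**Theorem 2 (weak and strong convergence).** For every run covered by Theorem 1, the errors $E(W^k)$ converge and
$$\lim_{k\to\infty}\|\nabla E(W^k)\|=0 .$$
If (H3) also holds, then $W^k$ converges to a stationary point $W^*$ of $E$.

For example, take the logistic activation and draw a Gaussian vector $W$ independently of the presentation order, which may itself be random. With probability at least $1-C\eta_0^\kappa$, the runs from $RW$ converge for **all $R>0$ simultaneously**. A guarantee on a bounded set of initial weights covers $RW$ with a probability that tends to zero as $R\to\infty$.

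The last theorem shows that exceptional directions must be allowed when $N\ge3$. In particular, the a priori bound assumed in [1] cannot simply be deleted.

**Theorem 3 (exceptional initial weights exist).** Let $N\ge3$, $\lambda>0$ and $\mu\in[0,1]$, and let $g$ be the logistic function. Take $J=N+1$, $\xi^j=(j,-1)$ and $o^j=1/2$, presented in the order $1,\dots,J$ in every cycle. There is $\hat\eta>0$ such that, for every $\eta_0\in(0,\hat\eta]$ and every $\beta>0$, some run of (5) has exponentially growing $\|W^k\|$ and $E(W^k)$.

## IV. PROOFS

The component of a row orthogonal to all inputs never changes and has no effect on (5). We may therefore assume that the inputs span $\mathbb R^p$.

Write $|W|=\max_i\|w_i\|$. The positive constants $c,C$ may change from line to line. They are independent of $\eta_0$, $\mu$, $W^0$ and the presentation order. We decrease $\bar\eta$ finitely many times, beginning with $\bar\eta\le\min\{1,1/\beta,1/(2\Lambda)\}$.

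Comparison with integrals gives, for each fixed $s>0$ and each multiple $K$ of $J$,
$$\sum_{k\ge0}\ell_k^{-1-s}\le \frac{C_s}{\eta_0},\qquad \sum_{k\ge K}\eta_k^2\le C\eta_K. \tag{7}$$
By (H1), $g$ is bounded and each $g_j'$ decays faster than every power. Fix $C_1>0$ with $|t\,g_j'(t)|\le C_1$ for all $t$ and $j$.

The first two lemmas treat the regime in which $\eta\rho^{N-2}$ is small. We use the following theorem of [10] (see also [11]): *every sequence obtained from a point of $\mathbb R^p$ by successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded.* Extensions to relaxed projections appear in [12]; we derive the form we need. Let $P_{j,y}$ be the projection onto $\{v:v\cdot\xi^j=y\}$.

**Lemma 1.** Suppose that
$$v^{k+1}=(1-\theta_k)v^k+\theta_kP_{j_k,y_k}v^k+f^k,\qquad \theta_k\in[0,1],\quad |y_k|\le M .$$
Then $\|v^k\|\le\|v^0\|+CM+\sum_{l<k}\|f^l\|$.

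**Proof.** Regard $\theta_k$ and $y_k$ as given numbers. The recursion is then affine, and its linear parts have norm at most one. By superposition and scaling, it suffices to treat $v^0=0$, $f^k=0$ and $M=1$.

Each $P_{j,y}$ is now a convex combination of $P_{j,1}$ and $P_{j,-1}$. Hence $v^k$ is a convex combination of points $Q(0)$, where $Q$ ranges over finite compositions of the $2J$ maps $P_{j,\pm1}$. These points form a bounded set. Otherwise, since $\|Q(v)\|\ge\|Q(0)\|-\|v\|$, we could concatenate compositions to obtain an unbounded sequence of projections, contrary to [10]. ∎

**Lemma 2.** Let $N'=\max\{N,2\}$. There are constants $c_0>0$ and $\rho_0\ge1$ with the following property. Let $K$ be a multiple of $J$, and put $\rho=\max\{|W^K|,\rho_0\}$. If $\eta_K\rho^{N'-2}\le c_0$, then $|W^k|\le2\rho$ for all $k\ge K$.

**Proof.** Suppose that $|W^l|\le2\rho$ for $K\le l<k$. The sample gradients at these points have norm at most $C\rho^{N'-1}$. By (7), the norms of the corresponding momentum terms sum to at most $C\eta_K\rho^{N'-1}$.

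Consider the gradient part of step $l$ for row $i$. Put $j=j_l$ and $z=w_i^l\cdot\xi^j$.

- If $\lambda z^2\ge C_1$, then (3) gives $|b_{ij}|\le\lambda|z|$. So $b_{ij}+\lambda z=\gamma z$ with $\gamma\in[0,2\lambda]$. The gradient step is a relaxation of $P_{j,0}$ with $\theta_l=\eta_l\gamma\|\xi^j\|^2\in[0,1]$.
- If $\lambda z^2<C_1$, the gradient step moves the row along $\xi^j$ to the point $P_{j,y}w_i^l$ for some $|y|\le C+C\eta_K\rho^{N'-1}$.

Lemma 1 gives $|W^k|\le\rho+C+Cc_0\rho$. This is at most $2\rho$ if $\rho_0$ is large and $c_0$ is small. Induction on $k$ completes the proof. ∎

In Lemmas 3–5 we assume $N\ge3$ and study the motion caused by the penalty alone. Put
$$T_k=I-\eta_k\lambda x_kx_k^T,\qquad M_{k,l}=T_{k-1}\cdots T_l,\qquad M_{k,k}=I .$$

**Lemma 3.** There are constants $B\ge1$ and $\varepsilon\in[0,\kappa/N)$, and a positive nonincreasing sequence $(m_k)$ with $m_0=1$ and $m_{k+J}\ge m_k/2$, such that for all $l\le k$ and all $j$,
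$$\|M_{k,l}\|\le B\,\frac{m_k}{m_l}, \tag{8}$$
$$m_l\,\|M_{k,l}^T\xi^j\|\le B\,\ell_l^{\varepsilon}\,\|M_{k,0}^T\xi^j\|. \tag{9}$$

**Proof.** Under (H2)(a), take $m_k=1$ and $\varepsilon=2\Lambda/\beta$. Since $\|T_k\|\le1$, (8) holds. Also $\|T_k^{-1}\|\le\exp(2\eta_k\lambda\|x_k\|^2)$, so
$$\|M_{l,0}^{-1}\|\le\exp\bigl(2\Lambda(\eta_0+\beta^{-1}\log\ell_l)\bigr)\le C\ell_l^\varepsilon .$$
Now (9) follows from $M_{k,l}=M_{k,0}M_{l,0}^{-1}$.

Under (H2)(b), take $\varepsilon=0$ and $m_k=\exp(-\lambda\sigma J^{-1}\sum_{l<k}\eta_l)$. The product over a full cycle with rate $\eta$ is $I-\eta\lambda A+O(\eta^2)$. Its norm is at most $e^{-\eta\lambda\sigma}(1+C\eta^2)$. A partial cycle has norm at most one and changes $m_k$ by a factor of at most two. Together with (7), this proves (8).

Let $\hat v$ be a unit eigenvector as in (H2)(b). A full cycle maps it to $e^{-\eta\lambda\sigma}\hat v+O(\eta^2)$, and a partial cycle moves it by $O(\eta)$. Propagating these errors with (8) and summing with (7) gives $\|M_{k,0}\hat v-m_k\hat v\|\le C\eta_0m_k$. Therefore
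$$\|M_{k,0}^T\xi^j\|\ge m_k\bigl(|\hat v\cdot\xi^j|-C\eta_0\bigr)\ge cm_k .$$
This and (8) give (9), after enlarging $B$. ∎

For a single row, consider the recursion with zero initial increment
$$w^{k+1}-w^k=\Delta^{k+1}=-\eta_k\lambda(w^k\cdot x_k)x_k+\mu\eta_k^2\lambda\|x_k\|\,|w^{\bar k}\cdot x_k|\,u(\Delta^k)+f^k. \tag{10}$$
A solution with $f^k=0$ for all $k$ is called a *penalty orbit*. We denote it by $(v^k)$ and its increments by $(d^k)$. It is positively homogeneous in $v^0$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^p$. For $v^0\in\mathbb B$, variation of constants with (7) and (8) gives
$$\|v^k\|/m_k\le B+C\eta_0\max_{l<k}\|v^l\|/m_l .$$
Hence, for small $\bar\eta$,
$$\|v^k\|\le2Bm_k,\qquad \|d^{k+1}\|\le C\eta_km_k. \tag{11}$$
Define
$$a_k(v^0)=\min_j\frac{|v^k\cdot\xi^j|}{m_k},\qquad t_k=\eta_k^2\ell_k^\varepsilon,\qquad S_K(v^0)=\sum_{k<K}\frac{t_k}{a_k(v^0)}\in[0,\infty].$$
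The sequence $(t_k)$ is nonincreasing, and $\sum_kt_k\le C\eta_0$ by (7).

The next lemma shows that a penalty orbit with small $S_K$ is stable, although $u$ is discontinuous.

**Lemma 4.** There is a constant $c_1\in(0,1]$ with the following property. Let $v^0\in\mathbb B$ satisfy $S_K(v^0)\le c_1$. Let $(w^k)$ solve (10) with $\|f^k\|\le\varphi\,\eta_k^2m_k$ for $k<K$, and put $e^k=w^k-v^k$. Then
$$\|e^K\|\le2m_K\bigl(B\|e^0\|+\varphi\bigr). \tag{12}$$
If $\varphi=0$, then also, for every $j$,
$$\bigl|\xi^j\cdot(e^K-M_{K,0}e^0)\bigr|\le\tfrac12\,\|M_{K,0}^T\xi^j\|\,\|e^0\|. \tag{13}$$

**Proof.** The constants $c,C$ in this proof do not depend on $c_1$. For $k<K$, put
$$z_k=v^k\cdot x_k,\qquad r_k=\mu\eta_k^2\lambda\|x_k\|\,|v^{\bar k}\cdot x_k| .$$
By (11), $r_k\le C\eta_k^2m_k$ and $|v^{\bar k}\cdot x_k|\le|z_k|+C\eta_km_k$. The hypothesis on $S_K$ gives $\eta_k^2m_k\le c_1|z_k|$. Consequently,
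$$r_k\le C(\eta_0+c_1)\,\eta_k|z_k|\le\tfrac15\,\eta_k\lambda\|x_k\|\,|z_k|$$
when $\bar\eta$ and $c_1$ are small. It follows that
$$\|d^{k+1}\|\ge4r_k,\qquad \|d^{k+1}\|\ge c\,\eta_km_ka_k>0. \tag{14}$$

Put $Y=\varphi+\max_{k\le K}\|e^k\|/m_k$ and $\omega_k=\|u(\Delta^k)-u(d^k)\|$, so that $\omega_0=0$. Subtracting the two recursions gives
$$e^{k+1}=T_ke^k+\nu^k,\qquad \|\nu^k\|\le r_k\omega_k+C\eta_k^2m_kY. \tag{15}$$
In particular, $\|\Delta^{k+1}-d^{k+1}\|\le r_k\omega_k+C\eta_km_kY$.

For $d\neq0$ and any $\Delta$, we have $\|u(\Delta)-u(d)\|\le2\|\Delta-d\|/\|d\|$. Hence (14) yields
$$\omega_{k+1}\le\tfrac12\omega_k+CY/a_k .$$
Multiply by $t_{k+1}$, use $t_{k+1}\le t_k$, and sum over $k<K$. This gives $\sum_{k\le K}t_k\omega_k\le Cc_1Y$.

Since $\ell_{k+1}\le2\ell_k$ and $m_{k+1}\ge m_k/2$, we obtain
$$\sum_{k<K}\frac{\ell_{k+1}^\varepsilon\|\nu^k\|}{m_{k+1}}\le C\sum_{k<K}t_k(\omega_k+Y)\le C(c_1+\eta_0)Y\le\frac{Y}{4B^2}, \tag{16}$$
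after decreasing $c_1$ and $\bar\eta$ once more.

By (15),
$$e^k=M_{k,0}e^0+\sum_{l<k}M_{k,l+1}\nu^l .$$
From (8) and (16) we get $Y\le B\|e^0\|+\varphi+Y/4$. Thus $Y\le2(B\|e^0\|+\varphi)$, which proves (12).

By (9) and (16), the left side of (13) is at most $\|M_{K,0}^T\xi^j\|\,Y/(4B)$. When $\varphi=0$ we have $Y\le2B\|e^0\|$, and (13) follows. ∎

Fix $q$ with $1+\kappa<q<N/(N-2)$, which is possible by the choice of $\kappa$. Let $\mathcal G$ be the set of $(v_1,\dots,v_N)\in\mathbb B^N$ such that
$$S_\infty(v_i)\le c_1\ \text{ for all } i,\qquad \prod_{i=1}^Na_k(v_i)\ge\eta_k^{\,q}\ \text{ for all } k. \tag{17}$$

**Lemma 5.** $\operatorname{vol}(\mathbb B^N\setminus\mathcal G)\le C\eta_0^\kappa$.

**Proof.** Put $\Omega_k=\{v^0\in\mathbb B:S_k(v^0)\le c_1\}$. Fix $j$ and $\delta>0$, and consider the set of $v^0\in\Omega_k$ with $|v^k\cdot\xi^j|\le\delta m_k$.

If two points of this set differ by a vector $e^0$ parallel to $M_{k,0}^T\xi^j$, then (13) gives
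$$\tfrac12\|M_{k,0}^T\xi^j\|\,\|e^0\|\le2\delta m_k .$$
By (9) with $l=k$, this implies $\|e^0\|\le C\delta\ell_k^\varepsilon$. Applying Fubini's theorem in this direction and summing over $j$, we get
$$\operatorname{vol}\{v\in\Omega_k:a_k(v)\le\delta\}\le C\delta\ell_k^\varepsilon .$$
Integrating this distribution bound gives, for each fixed $s\in(0,1)$,
$$\int_{\Omega_k}a_k(v)^{-s}\,dv\le C_s\ell_k^\varepsilon. \tag{18}$$

First take $s=(1+\kappa)/2$. If $S_\infty(v)>c_1$, then $\sum_k\mathbf 1_{\Omega_k}(v)\,t_k/a_k(v)>c_1$, because this sum includes the term at which the partial sums first exceed $c_1$. By subadditivity of $t\mapsto t^s$ and Markov's inequality,
$$\operatorname{vol}\{v\in\mathbb B:S_\infty(v)>c_1\}\le C\sum_kt_k^s\ell_k^\varepsilon\le C\eta_0^{1+\kappa}\sum_k\ell_k^{-1-\kappa+2\varepsilon}. \tag{19}$$

Next take $s=(1+\kappa)/q$. Applying (18) to each row gives
$$\sum_k\operatorname{vol}\Bigl\{(v_i)\in\Omega_k^N:\prod_ia_k(v_i)<\eta_k^{\,q}\Bigr\}\le C\sum_k\eta_k^{qs}\ell_k^{N\varepsilon}= C\eta_0^{1+\kappa}\sum_k\ell_k^{-1-\kappa+N\varepsilon}. \tag{20}$$
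Since $2\varepsilon\le N\varepsilon<\kappa$, both (19) and (20) are at most $C\eta_0^\kappa$ by (7). ∎

We now prove the theorems.

**Proof of Theorem 1.** If $N\le2$, Lemma 2 with $K=0$ applies to every $W^0$ once $\bar\eta\le c_0$. So let $N\ge3$, and require $\bar\eta\rho_0^{N-2}\le c_0$.

*The cone.* Define
$$\mathcal C=\{0\}\cup\{W\ne0:W/|W|\in\mathcal G\}.$$
Conditions (17) are preserved when all rows are multiplied by a factor greater than one, so $\mathcal G\subset\mathcal C$. The unit ball of $\mathbb R^{Np}$ lies in $\mathbb B^N$. Lemma 5 therefore gives $\mathbb P(\mathcal C)\ge1-C\eta_0^\kappa$.

The run from $W^0=0$ is constant. Let $W^0=R(v_1,\dots,v_N)$ with $R=|W^0|>0$ and $(v_i)\in\mathcal G$. Let $(v_i^k)$ be the penalty orbit from $v_i$, and put $\rho_k=Rm_k$. Let $K$ be the first multiple of $J$ with
$$\eta_K(3B\rho_K)^{N-2}\le c_0. \tag{21}$$
It exists because $\eta_k\to0$ and $\rho_k\le R$. If $K=0$, Lemma 2 proves (6).

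Suppose that $K>0$, and put $\eta_*=\eta_{K-1}\le\eta_0$. Since (21) fails at $K-J$,
$$\rho_k\ge c\,\eta_*^{-1/(N-2)}\ge1\qquad(k\le K), \tag{22}$$
where the last inequality holds for small $\eta_*$. From (17),
$$a_k(v_i)\ge\eta_*^2,\qquad\prod_ia_k(v_i)\ge\eta_*^{\,q}\qquad(k<K). \tag{23}$$

*The run follows the penalty orbits up to step $K$.* We claim that
$$\|w_i^k-Rv_i^k\|\le\eta_*^3\rho_k\qquad(k\le K,\ 1\le i\le N). \tag{24}$$
This holds for $k=0$. Suppose that it holds for all $k<K'$, where $1\le K'\le K$. For these $k$ and all $i,j$, (23) gives, when $\eta_*$ is small,
$$|w_i^k\cdot\xi^j|\ge\rho_k\bigl(a_k(v_i)-\|\xi^j\|\eta_*^3\bigr)\ge\tfrac12\rho_ka_k(v_i)\ge\tfrac12\eta_*^2 .$$
Multiplying over $i$ and using (22) and (23), we get
$$|\psi_j(W^k)|\ge2^{-N}\rho_k^N\eta_*^{\,q}\ge c\,\eta_*^{\,q-N/(N-2)}.$$
The exponent is negative, so (H1) gives $|\psi_jg_j'(\psi_j)|\le C\eta_*^7$ at $W^k$. By (3), $|b_{ij}(W^k)|\le C\eta_*^5$.

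Comparing (5) with (10), we see that $w_i^k/R$ solves (10) with
$$\|f^k\|\le\frac{\|x_k\|}{R}\Bigl(\eta_k|b_{ij_k}(W^k)|+\eta_k^2|b_{ij_k}(W^{\bar k})|\Bigr)\le C\eta_*^4\,\eta_k^2m_k\qquad(k<K').$$
Here we used $1/R=m_k/\rho_k\le m_k$ and $\eta_*\le\eta_k$. Lemma 4 with $e^0=0$ gives $\|w_i^{K'}-Rv_i^{K'}\|\le C\eta_*^4\rho_{K'}$. For small $\eta_*$, this is (24) at $K'$, and the claim follows by induction.

*After step $K$.* By (11) and (24), $|W^k|\le3B\rho_k$ for $k\le K$. In view of (21), Lemma 2 applies at step $K$. Hence $\sup_k|W^k|\le2\max\{3BR,\rho_0\}$, which proves (6).

*The case $\mu=0$.* Now $\nu^k=f^k$ in (15), so Lemma 4 holds without the hypothesis on $S_K$. Hence (18) holds with $\mathbb B$ in place of $\Omega_k$.

As in (19) and (20), the volumes of the sets $\{a_k<\eta_k^2\}$ and $\{\prod_ia_k(v_i)<\eta_k^{\,q}\}$ are summable over $k$. Also, each $a_k$ is positive almost everywhere. By the Borel–Cantelli lemma, almost every $D=(v_i)\in\mathbb B^N$ admits $c_D>0$ such that
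$$a_k(v_i)\ge c_D\eta_k^2,\qquad \prod_ia_k(v_i)\ge c_D\eta_k^{\,q}\qquad\text{for all } i,k .$$
For $W^0=RD$, the proof of (24) then goes through as soon as $\eta_*$ is below a threshold depending on $D$. This happens for all large $R$, since $K\to\infty$ as $R\to\infty$. We may rescale $D$ to $|D|=1$, so (6) follows with the same constant. ∎

**Proof of Theorem 2.** Once the run is known to be bounded, the argument is a standard one; compare [6,14]. Constants in this proof may depend on the run.

Put $X_n=W^{nJ}$, $h_n=\eta_{nJ}$ and $\gamma_n=\|\nabla E(X_n)\|$. The sample gradients are bounded and Lipschitz on a ball containing the run. Each step of cycle $n$ therefore has length $O(h_n)$, so it suffices to study $(X_n)$. Each sample occurs once per cycle, and hence
$$X_{n+1}=X_n-h_n\nabla E(X_n)+O(h_n^2),\qquad E(X_{n+1})\le E(X_n)-h_n\gamma_n^2+C_2h_n^2$$
for some constant $C_2>0$. Set
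$$U_n=E(X_n)+(C_2+1)\sum_{l\ge n}h_l^2,\qquad G_n=(\gamma_n^2+h_n)^{1/2}.$$
Then
$$U_n-U_{n+1}\ge h_nG_n^2. \tag{25}$$
Thus $U_n$ decreases strictly to a limit $E^*\ge0$. It follows that $E(X_n)\to E^*$ and $\sum h_nG_n^2<\infty$.

Since $|\gamma_{n+1}-\gamma_n|=O(h_n)$, we have $|\gamma_{n+1}^3-\gamma_n^3|=O(h_nG_n^2)$. So $\gamma_n$ converges. Its limit is zero because $\sum h_n=\infty$. This proves weak convergence.

The set of limit points consists of stationary points. It is connected, because the run is bounded and its steps tend to zero. If bounded sets contain only finitely many stationary points, it is a single point.

Suppose instead that $g$, and hence $E$, is analytic. Łojasiewicz's inequality [13] states that near each point $\bar W$ one has $|E(W)-E(\bar W)|^\vartheta\le C\|\nabla E(W)\|$ for some $C$ and some $\vartheta\in[1/2,1)$. Cover the compact set of limit points by finitely many such neighbourhoods, and take the largest exponent. Then $|E(X_n)-E^*|^\vartheta\le C\gamma_n$ for large $n$.

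By (7), it follows that $(U_n-E^*)^\vartheta\le CG_n$. Concavity of $t\mapsto t^{1-\vartheta}$ and (25) now give
$$(U_n-E^*)^{1-\vartheta}-(U_{n+1}-E^*)^{1-\vartheta}\ge c\,h_nG_n .$$
Since $\|X_{n+1}-X_n\|\le Ch_nG_n$, the sequence $(X_n)$ has finite length and converges. ∎

**Proof of Theorem 3.** We construct a run in which the rows take turns lying almost orthogonal to the current input. The resulting large step sends the row close to the line it must occupy at its next turn, and lengthens it.

The constants $c,C$ and the $O$-terms now depend only on $N$ and $\lambda$. We take $\eta_0$ small, and then take $R\ge1/\eta_0$ large in terms of $\eta_0$ and $\beta$. Any $J$ consecutive inputs are pairwise nonparallel and have positive inner products. Call row $i$ *active* at step $k$ if $k\equiv i-1\pmod N$.

*Step 1: an auxiliary recursion.* Let $\mathcal P$ be the set of all families $(\zeta_k,b_i^k,\tilde b_i^k,u_i^k)_{k\ge0,\,i\le N}$, where $\zeta_k,b_i^k,\tilde b_i^k\in[-1,1]$ and $u_i^k$ lies in the closed unit disc. This set is convex, and compact in the product topology.

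For an element of $\mathcal P$, consider
$$w_i^{k+1}=w_i^k-\eta_k(b+\lambda w_i^k\cdot x_k)x_k+\mu\eta_k^2\|x_k\|\,|\tilde b+\lambda w_i^{\bar k}\cdot x_k|\,u_i^k. \tag{26}$$
Here $b=b_i^k$ if row $i$ is inactive, and $b$ is a free number $y_k$ if it is active. Also $\tilde b=\tilde b_i^k$ if $k\ne\bar k$, and $\tilde b=b$ if $k=\bar k$. The initial row $w_i^0$ is a fixed vector of length $R$ orthogonal to $x_{i-1}$, plus a free multiple of $x_{i-1}$.

We determine the free numbers by requiring
$$w_i^k\cdot x_k=\zeta_k\quad\text{whenever row $i$ is active at step $k$.} \tag{27}$$
To see that this is possible, suppose that row $i$ is active at $k$ and satisfies (27). Suppose also that $L=\|w_i^k\|\ge R/2$ and that its earlier norms are at most $2L$. Put $\tau=\eta_ky_k$. For $k<l\le k+N$,
$$w_i^l=w_i^k-\tau x_k+O\bigl(\eta_0(L+|\tau|)\bigr),$$
and the remainder is $O(\eta_0)$-Lipschitz in $\tau$. Since $x_k\cdot x_{k+N}>0$, the contraction principle shows that (27) at step $k+N$ has a unique solution $\tau=O(L)$. This solution depends continuously on finitely many parameters.

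Let $\chi_k\in(0,\pi/2)$ be the angle between $x_k$ and $x_{k+N}$. Both $\zeta_k$ and $\zeta_{k+N}$ are $O(\eta_0L)$. Plane geometry therefore gives
$$|\tau|\,\|x_k\|=L\bigl(\tan\chi_k+O(\eta_0)\bigr).$$
It also shows that all $w_i^l$ with $k<l\le k+N$ lie within $O(\eta_0L)$ of one vector orthogonal to $x_{k+N}$, of length $L/\cos\chi_k$.

Since $1/\cos\chi_k>1$, our hypotheses hold again at step $k+N$. The initial stretch $0\le l\le i-1$ is solved in the same way, with the row staying within $O(\eta_0R)$ of the chosen vector of length $R$.

*Step 2: estimates, uniform on $\mathcal P$.* Since $N$ and $J$ are coprime, a row meets each of $\chi_0,\dots,\chi_{J-1}$ exactly once in $J$ successive turns. Define $\Gamma>1$ by $\Gamma^{NJ}=\prod_{k<J}(1/\cos\chi_k)$. For small $\eta_0$,
$$cR\,\Gamma^{0.9k}\le\|w_i^k\|\le CR\,\Gamma^{1.1k}. \tag{28}$$

An inactive row is nearly orthogonal to the input of its next turn, which is not parallel to $x_k$. So it satisfies $|w_i^k\cdot x_k|\ge c\|w_i^k\|$, and its increment has length at least $c\eta_k\|w_i^k\|$. The increment of the active row has length at least $c\|w_i^k\|$. In particular, no increment vanishes.

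Let $\Pi_k$ be the product of $w_i^k\cdot x_k$ over the $N-1\ge2$ inactive rows. Then
$$|\Pi_k|\ge cR^2\Gamma^{1.8k},\qquad \Bigl|\frac{y_k}{\Pi_k}\Bigr|\le\frac{C\,\Gamma^{-0.7k}}{R\,\eta_k}. \tag{29}$$
As $1/\eta_k$ grows linearly, the last quotient is uniformly small when $R$ is large.

We also need
$$|w_i^{\bar k}\cdot x_k|\ge C_1\qquad(k\ne\bar k,\ 1\le i\le N). \tag{30}$$
Let $k'\ge\bar k$ be the first step of the cycle at which row $i$ is active. If $k\ne k'$, then $x_k$ is not parallel to $x_{k'}$, and the left side of (30) is at least $c\|w_i^{\bar k}\|$. If $k=k'$, then (26) and (27) give
$$w_i^{\bar k}\cdot x_k=\zeta_k+\eta_k\lambda\sum_{l=\bar k}^{k-1}(w_i^l\cdot x_l)(x_l\cdot x_k)+O\bigl(\eta_0\eta_k\|w_i^k\|\bigr).$$
The vectors $w_i^l$ in this sum are close to a common multiple of $(1,j_k)$. Moreover $(1,j_k)\cdot x_l=j_l-j_k<0$ and $x_l\cdot x_k>0$. All terms therefore have the same sign, and $|w_i^{\bar k}\cdot x_k|\ge c\eta_k\|w_i^k\|-1$. In both cases, (28) proves (30) for large $R$.

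*Step 3: a fixed point.* Every $g_j'$ equals $h=(g-\frac12)g'$, with $h(0)=0$ and $h'(0)=1/16$. So $h$ has a continuous local inverse near zero with values in $[-1,1]$. By (29), we may define $\Psi_k=h^{-1}(y_k/\Pi_k)$.

Map the given element of $\mathcal P$ to the family with the following entries:

- $\zeta_k=\Psi_k/\Pi_k$;
- $b_i^k=\Psi_kh(\Psi_k)/(w_i^k\cdot x_k)$ for inactive rows;
- $\tilde b_i^k=b_{ij_k}(W^{\bar k})$ for $k\ne\bar k$;
- $u_i^k=u(w_i^k-w_i^{k-1})$ for $k\ge1$.

All remaining entries are set to zero. By Step 2 and (3), the new family lies in $\mathcal P$ when $R$ is large. Each entry is a continuous function of finitely many old entries, because no increment or denominator vanishes.

The Schauder–Tychonoff theorem [15] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At such a fixed point, $\psi_{j_k}(W^k)=\zeta_k\Pi_k=\Psi_k$. For the active row, $b_{ij_k}(W^k)=h(\Psi_k)\Pi_k=y_k$. For the other rows, $b_{ij_k}(W^k)=b_i^k$ by (3). Hence (26) coincides with (5).

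By (28), the weights of this run grow exponentially. So does the error, since $A$ is positive definite. ∎

## V. CONCLUSION

For saturating analytic activations, the convergence theorem of [1] holds without an a priori bound on the run and without finiteness of the stationary set. The learning rate does not depend on the size of the initial weights. The result covers all initial weights when $N\le2$, and entire rays in all but an $O(\eta_0^\kappa)$ fraction of directions when $N\ge3$.

Theorem 3 shows that some initial weights must in general be excluded when $N\ge3$. We have not determined whether the divergent initial weights always form a null set, and we do not claim that the error decreases monotonically.
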